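\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rep}{\mathrm{Rep}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Cube-Root Law for Reproducible Components\\ in Wide Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Components found by Independent Component Analysis (ICA) are trusted when they reappear on new data. We determine when this is possible for $R$ symmetric sources mixed at random into $k$ whitened dimensions. As $R\to\infty$, the best mean squared correlation between components extracted from two samples of size $T$, over all rotation-equivariant algorithms, is of order $\min\{1,(1+\lambda)^3/k\}$, where $\lambda$ is an explicit multiple of $T/R^3$. For sources of common kurtosis $\kappa$, the threshold is $T\asymp k^{1/3}R^3/\kappa^2$, and fourth-order blind identification (FOBI) attains it. The factor $k^{1/3}$ comes from a general non-asymptotic inequality: every equivariant choice of a line from Gaussian matrices or even-order Gaussian tensors is destroyed by noise of relative variance much larger than $k^{-1/3}$. We deduce limits on purification and on component matching.
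\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) separates linear mixtures by seeking non-Gaussian projections~\cite{Comon}. In neuroimaging the true sources are unknown, so components are commonly judged by their stability under resampling~\cite{Icasso} or across two halves of a cohort~\cite{CanICA}. Bi, Xiao, Bai and Calhoun~\cite{Bi} proposed mixture width as a structural cause of instability. They showed that a balanced mixture of $R$ sources has excess kurtosis $O(1/R)$, and derived the necessary condition $R\lesssim\sqrt T$ for this contrast to be visible in $T$ samples. That condition concerns the value of one contrast. It leaves open when a component can be reproduced, and whether a better algorithm could postpone the collapse.

Sample-complexity results for ICA~\cite{AuddyYuan,AGJ,Xiao} concern recovery of the mixing matrix. They do not settle these questions, because two runs can agree on a direction that is not a source. To rule out reproducibility, one must rule out \emph{every} way of attaching a direction to the distribution of the data.

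The closest results come from noise sensitivity. Chatterjee~\cite{Chatterjee} proved that the top eigenvector of a $k\times k$ Gaussian unitary matrix decorrelates under noise of relative variance much larger than $k^{-1/3}$. Bordenave, Lugosi and Zhivotovskiy~\cite{BLZ} located the corresponding threshold for Wigner matrices. Chen and Sen~\cite{ChenSen} proved that the maximizer of an even Gaussian polynomial on the sphere decorrelates at any fixed noise level. Each of these results treats a particular optimizer. We show that symmetry alone forces decorrelation at the scale $k^{-1/3}$, for all rules at once. Our inequality is a finite-dimensional counterpart of the ultracontractivity of the free Ornstein--Uhlenbeck semigroup, due to Biane and Bo\.zejko~\cite{Biane,Bozejko}, and it applies to arbitrary measurable functions of matrices and even tensors.

The contributions are:
\begin{itemize}
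\item[(i)] A \emph{sharp instability inequality} (Theorem~\ref{thm:gauss}): after noise of level $\theta$, any equivariantly chosen line has mean squared correlation $O(1/(k\theta^3))$ with the original line.
\item[(ii)] A \emph{two-sided reproducibility law} (Theorem~\ref{thm:law}): the optimal split-half reproducibility of a wide mixture is determined up to absolute constants. The tolerable width grows as $T^{1/3}$.
\item[(iii)] \emph{Limits for several components} (Corollary~\ref{cor:lists}): bounds on the overlap of purified subspaces and on the fraction of a decomposition that can be matched across samples.
\end{itemize}

\section{Model and Main Results}

\subsection{Setup and Notation}

Fix a model order $k\ge2$. We observe
\begin{equation}\label{eq:model}
x_t=As_t,\qquad t=1,\dots,T,\qquad A=(\Gamma\Gamma^\top)^{-1/2}\Gamma\in\RR^{k\times R},
\end{equation}
where $\Gamma$ has i.i.d.\ standard Gaussian entries. Thus $A$, with columns $a_j$, is a whitened random mixing matrix. The vectors $s_t$ are i.i.d.\ and independent of $A$. Their coordinates $s_j$ are independent and symmetric, with unit variance and excess kurtoses $\kappa_j$. For fixed $b<\infty$ and $\varepsilon\in(0,1]$, each $s_j$ has a density bounded by $b$ and $\E|s_j|^{8+\varepsilon}\le b$.

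Put $\bar\kappa=R^{-1}\sum_j\kappa_j$. Limits are taken as $R,T\to\infty$ with $k$ fixed and
\[
\frac{T}{R^3}\to\tau\in[0,\infty),\qquad \frac1R\sum_j\kappa_j^2\to\kappa_{\rm rms}^2,\qquad \frac1R\sum_j(\kappa_j-\bar\kappa)^2\to v .
\]
The governing signal-to-noise ratio is
\begin{equation}\label{eq:lambda}
\lambda:=\tau\Bigl(\kappa_{\rm rms}^2+\frac{k+4}{2}\,v\Bigr).
\end{equation}

A \emph{procedure} is a possibly randomized map from the sample $X\in\RR^{k\times T}$ to a unit vector $\hat u$, or to a fixed number of unit vectors. It may know the source laws and use unlimited computation. It is \emph{equivariant} if $\hat u(OX)$ and $O\hat u(X)$ have the same law, up to signs, for every orthogonal $O$. FastICA and Infomax with uniformly random starts are examples. Some such requirement is needed, since a constant output is always reproduced.

Run the procedure on two samples that are independent given $A$, using independent random seeds, and set
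\[
\Rep:=\E(\hat u^\top\hat u')^2 .
\]
This is the mean squared correlation of the two extracted components on fresh data. Chance level is $1/k$.

We write $|\cdot|$ for the Euclidean norm of an array, $|\cdot|_q$ for the Schatten $q$-norm of a matrix, and $\|Y\|=(\E|Y|^2)^{1/2}$. Outside the proof of Proposition~\ref{prop:limit}, $c,C>0$ are absolute constants.

Let $\mathcal V$ be the space of symmetric order-four tensors on $\RR^k$. For a symmetric matrix $D$, put $\iota D=\Sym(I\otimes D)$. The adjoint $\iota^*$ is the partial trace, and $\iota^*\iota D=((k+4)D+(\tr D)I)/6$. Define
\[
\Sigma:=\tau(\kappa_{\rm rms}^2I+3v\,\iota\iota^*)\quad\text{on }\mathcal V .
\]
Its eigenvalue is $\lambda$ on the image of the traceless matrices, lies in $[\lambda,2\lambda]$ on $\iota I$, and is at most $\lambda$ on $\ker\iota^*$. Let $H_2,H_4$ be the Hermite tensors. The sample cumulant tensor is $\hat K=T^{-1}\sum_tH_4(y_t)$, where $y_t=\hat C^{-1/2}x_t$ and $\hat C=XX^\top/T$.

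The following reduction uses Le Cam's theory of local asymptotic normality~\cite[Chs.~6--7]{vdV}.

\begin{proposition}[Gaussian limit]\label{prop:limit}
Let $h\sim N(0,\Sigma)$ and $W,W'\sim N(0,I)$ be independent in $\mathcal V$.
\begin{itemize}
\item[(a)] For any sequence of equivariant procedures, every subsequence has a further subsequence along which $(\hat u,\hat u')$ converges in law, up to signs. The limit is obtained by applying one equivariant randomized rule independently to $h+W$ and $h+W'$.
\item[(b)] With $K_0=3\bar\kappa\,\iota I/R$, the pair $\sqrt{T/24}\,(\hat K-K_0,\hat K'-K_0)$ converges in law to $(h+W,h+W')$.
\end{itemize}
\end{proposition}

\begin{proof}
Here constants may depend on $k,b,\varepsilon$.

\emph{Step 1: the cumulant tensor.} Let $K=\sum_j\kappa_ja_j^{\otimes4}$, and let $g_j$ be the columns of $\Gamma$. Identify symmetric tensors with homogeneous polynomials in $u$, and put $\tilde u=(\Gamma\Gamma^\top/R)^{-1/2}u$. Then
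\[
K(u)=R^{-2}\sum_j\kappa_j\bigl[H_4(g_j)(\tilde u)+6|\tilde u|^2H_2(g_j)(\tilde u)+3|\tilde u|^4\bigr].
\]
Since $\tilde u=u+O_P(R^{-1/2})$ and $|\tilde u|^2=|u|^2-R^{-1}\sum_jH_2(g_j)(u)+O_P(R^{-1})$,
\[
K-K_0=R^{-2}\sum_j\bigl[\kappa_jH_4(g_j)+6(\kappa_j-\bar\kappa)\,\iota H_2(g_j)\bigr]+O_P(R^{-2}).
\]
The tensors $H_4(g_j)$ and $H_2(g_j)$ are uncorrelated, with covariances $24I$ and $2I$. The $\kappa_j$ are bounded, so the central limit theorem gives $h_R:=\sqrt{T/24}\,(K-K_0)\Rightarrow N(0,\Sigma)$.

With probability tending to one, $\max_j|a_j|\le a_*:=R^{-1/2}\log R$, and the matrices $(a_1,\dots,a_k)$ and $(a_{k+1},\dots,a_{2k})$ have determinants at least $R^{-k}$ in modulus. Call a deterministic sequence of whitened matrices $A$ \emph{regular} if it has these properties and $h_R$ converges to some $h$. In Steps 2 and 3 the sequence is regular.

\emph{Step 2: the density.} Let $f_j$ be the characteristic function of $s_j$. Bounded density and unit variance imply $|f_j(y)|\le e^{-c\min(y^2,1)}$ (see~\cite{BCG}) and $\int|f_j|^2\le2\pi b$. Also,
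\[
\sum_j\min\{(a_j^\top\xi)^2,1\}\ge\min\{|\xi|^2,a_*^{-2}\}.
\]
Apply Cauchy--Schwarz to the first two blocks of $k$ factors and the pointwise bound to the others. This gives
\[
\int_{|\xi|>\log R}\prod_j|f_j(a_j^\top\xi)|\,d\xi\le CR^ke^{-c\log^2R}.
\]
For $|\xi|\le\log R$, expand each $\log f_j$ through order eight, and then expand the exponential of the non-quadratic terms through order three. Odd terms vanish, and $\sum_j|a_j|^q\le ka_*^{q-2}$. By Fourier inversion, the density of $As$ is
\begin{equation}\label{eq:edgeworth}
p_A=\phi\,\bigl(1+\langle K,H_4\rangle/24+\pi_A\bigr)+O(R^{-3-\varepsilon/2+o(1)})
\end{equation}
uniformly on $\RR^k$. Here $\phi$ is the standard Gaussian density, and $\pi_A$ is a polynomial of bounded degree with Gaussian mean zero and coefficients $O(R^{-2+o(1)})$.

Let $\mathcal B=\{|x|^2\le(6+\varepsilon)\log R\}$ and $q_A=\phi\,(1+\langle K,H_4\rangle/24)\mathbf 1_{\mathcal B}$. For large $R$ we have $q_A\ge\phi/2\ge cR^{-3-\varepsilon/2}$ on $\mathcal B$. Hence \eqref{eq:edgeworth} gives $\int_{\mathcal B}(p_A-q_A)^2/q_A=o(R^{-3})$. By \eqref{eq:edgeworth} and Gaussian tail bounds, both $p_A$ and $q_A$ have mass $1+o(R^{-3})$ on $\mathcal B$. Therefore $\int(\sqrt{p_A}-\sqrt{q_A})^2=o(1/T)$, and $p_A^{\otimes T}-q_A^{\otimes T}\to0$ in $L^1$.

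\emph{Step 3: the likelihood.} Define the rotation-invariant function $q_0$ in the same way, with $K_0$ in place of $K$. Its mass is also $1+o(1/T)$, so normalizing it has no effect in the limit. On $\mathcal B$,
\[
\frac{q_A}{q_0}=1+\frac{\langle h_R,\zeta\rangle}{\sqrt T},\qquad \zeta:=\frac{H_4}{\sqrt{24}\,(1+\langle K_0,H_4\rangle/24)}.
\]
Under $q_0$, $\zeta$ is bounded by $C\log^2R$, has mean $o(1/T)$, and has covariance tending to $I$. So $\Delta_R=T^{-1/2}\sum_t\zeta(x_t)\Rightarrow N(0,I)$, and the log-likelihood ratio is $\langle h,\Delta_R\rangle-|h|^2/2+o_P(1)$.

Give the outputs independent random signs. By tightness, $(\hat u,\Delta_R)$ converges under $q_0^{\otimes T}$, along a subsequence, to a pair $(u_\infty,\Delta)$ whose law is invariant under simultaneous rotation. Le Cam's third lemma~\cite[Thm.~6.6]{vdV} gives, for continuous $\varphi$,
\[
\E[\varphi(\hat u)\mid A]\to\Phi(h):=\E\bigl[\varphi(u_\infty)e^{\langle h,\Delta\rangle-|h|^2/2}\bigr].
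\]
The required rule is the conditional law of $u_\infty$ given $\Delta$, which Haar averaging makes exactly equivariant. Indeed, $\Phi(h)$ is the mean of $\varphi$ when this rule is applied to $h+W$.

Next, let $\bar H=T^{-1}\sum_tH_4(x_t)$. Under $q_0^{\otimes T}$, the mean and variance of $\sqrt{T/24}\,(\bar H-K_0)-\Delta_R$ tend to zero. The same lemma gives $\sqrt{T/24}\,(\bar H-K_0)\Rightarrow N(h,I)$ under $p_A^{\otimes T}$. Moreover,
\[
\hat K=(\hat C^{-1/2})^{\otimes4}\bigl[\bar H-3\Sym((\hat C-I)^{\otimes2})\bigr]=\bar H+o_P(T^{-1/2}).
\]

\emph{Step 4: random mixing.} These limits hold along every regular sequence or subsequence, and $\Phi$ is continuous. Since $h_R$ is tight, $\E[\varphi(\hat u)\mid A]-\Phi(h_R)\to0$ in probability for random $A$, and likewise for $\hat K$. Conditional independence of the samples and Step 1 prove (a) and (b).
\end{proof}

The part of the kurtosis of order $1/R$ is therefore the same in every direction. Only the fluctuation of order $R^{-3/2}$ can single out a component.

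\subsection{Instability of Equivariant Lines}

Let $G=(G^\alpha)$ be any finite family of independent tensors on $\RR^k$, with i.i.d.\ standard Gaussian entries and \emph{even} orders $p_\alpha\ge2$. An orthogonal matrix $O$ acts on all indices simultaneously. With $\tilde G$ an independent copy, define
\[
G_\theta^\alpha=e^{-p_\alpha\theta}G^\alpha+\sqrt{1-e^{-2p_\alpha\theta}}\,\tilde G^\alpha,\qquad P_\theta F(G)=\E[F(G_\theta)\mid G].
\]

\begin{theorem}[Instability Inequality]\label{thm:gauss}
Let $F$ be a measurable $k\times k$ matrix function with $F(O\cdot G)=OF(G)O^\top$ for all orthogonal $O$ and $\E|F|_1^2<\infty$. For $0<\theta\le1$,
\begin{equation}\label{eq:main}
\E\langle F(G),F(G_\theta)\rangle\le\frac{C}{k\theta^3}\,\E|F(G)|_1^2 .
\end{equation}
In particular, every equivariant line $\pm u(G)$ with $|u|=1$ satisfies $\E\bigl(u(G)^\top u(G_\theta)\bigr)^2\le C/(k\theta^3)$.
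\end{theorem}

The constant does not depend on the number or the orders of the tensors. The proof constructs an operator $\Lambda$ that annihilates every polynomial after finitely many steps. Because of parity, $\Lambda$ nevertheless almost preserves the norm of functions of low rank. Such functions must then have high degree.

Write $P_\theta=e^{-\theta\mathcal N}$, where $\mathcal N$ multiplies a Hermite polynomial of degrees $(d_\alpha)$ by $\sum_\alpha p_\alpha d_\alpha$. Its spectral projections preserve equivariance. Let $\mu=(\alpha,\sigma,J)$ range over a tensor $\alpha$, a slot $\sigma\le p_\alpha$, and $J\in\{1,\dots,k\}^{p_\alpha-1}$. Denote by $G_{i\mu}$ the entry of $G^\alpha$ with $i$ in slot $\sigma$ and $J$ in the other slots, and by $\partial_{i\mu}$ the derivative in that entry. Each entry of $G^\alpha$ occurs $p_\alpha$ times, so $\E\langle Y,\mathcal NY\rangle=\sum_{i,\mu}\|\partial_{i\mu}Y\|^2$.

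A \emph{field} is a smooth equivariant function $Y(G)\in(\RR^k)^{\otimes(n+1)}$, with $n$ odd, whose derivatives grow at most polynomially. Call its first $n$ indices \emph{left} and its last index \emph{right}. Let $Y_i$ be the slice with first index $i$. For $2\le s\le n+1$, let $\Tr_sY$ contract the first index with the $s$th. Put
\[
\Div_{\alpha\sigma}Y=\Bigl(\sum_i\partial_{i(\alpha,\sigma,J)}Y_i\Bigr)_J,\qquad \mathcal H(Y)=n\|Y\|^2+\sum_{i,\mu}\|\partial_{i\mu}Y\|^2,
\]
where the new indices $J$ count as left indices. Define the list
\[
\Lambda Y=(k-1)^{-1/2}\bigl((\Div_{\alpha\sigma}Y)_{\alpha,\sigma},\ \Tr_2Y,\dots,\Tr_nY\bigr).
\]
Its members have $n+p_\alpha-2$ or $n-2$ left indices, and the second type occurs only if $n\ge3$. Since $p_\alpha$ is even, \emph{every member is again a field}. This is the only use of parity. Operations act on lists term by term, and squared norms and $\mathcal H$ are summed over a list.

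\begin{lemma}[Near-isometry]\label{lem:ward}
Every field with $n$ left indices satisfies
\[
\Bigl|\,\|Y\|^2-\|\Lambda Y\|^2-\frac{\|\Tr_{n+1}Y\|^2}{k-1}\Bigr|\le\frac{\mathcal H(Y)}{k-1}.
\]
\end{lemma}

\begin{proof}
We derive an identity of Ward type. Differentiate equivariance at $O=I$ in the direction $\Omega=e_ie_j^\top-e_je_i^\top$:
\[
\sum_\mu(G_{j\mu}\partial_{i\mu}-G_{i\mu}\partial_{j\mu})Y=\sum_{s=1}^{n+1}\Omega^{(s)}Y,
\]
where $\Omega^{(s)}$ acts on the $s$th index. Take the slice with first index $i$, pair it with $Y_j$, sum over $i,j$, and take expectations.

On the right, $s=1$ contributes $(k-1)\|Y\|^2$. Each $s\ge2$ contributes $\E\langle Y,S_sY\rangle-\|\Tr_sY\|^2$, where $S_s$ exchanges indices $1$ and $s$. On the left, integrate by parts in $G_{j\mu}$ and $G_{i\mu}$. The terms $\langle Y_j,\partial_{i\mu}\partial_{j\mu}Y_i\rangle$ cancel, leaving
\[
\sum_{\alpha,\sigma}\|\Div_{\alpha\sigma}Y\|^2-\sum_{i,j,\mu}\E\langle\partial_{i\mu}Y_j,\partial_{j\mu}Y_i\rangle .
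\]
By Cauchy--Schwarz, the last sum has modulus at most $\sum_{i,\mu}\|\partial_{i\mu}Y\|^2$. The $n$ exchange terms have total modulus at most $n\|Y\|^2$. Divide by $k-1$.
\end{proof}

\begin{lemma}[Smoothing spreads singular values]\label{lem:four}
Let $U$ be an equivariant matrix function with $|U|\le1$. For $0<\theta\le1$ and $\eta=(k\theta^3)^{-1/2}$,
\[
\E|P_\theta U|_4^4\le C\eta^2\|U\|^2 .
\]
\end{lemma}

\begin{proof}
Put $B=P_\theta U$, so that $|B|\le1$ and $|B|_4^4\le|B|^2$. We may thus assume $k\ge4$. Gaussian integration by parts gives
\[
\partial_{i\mu}B=(e^{2p_\alpha\theta}-1)^{-1/2}\,\E[\tilde G_{i\mu}U(G_\theta)\mid G].
\]
Bessel's inequality then yields the pointwise bound
\begin{equation}\label{eq:grad}
\sum_{i,\mu}|\partial_{i\mu}B|^2\le\max_\alpha\frac{p_\alpha}{e^{2p_\alpha\theta}-1}\le\frac1{2\theta}.
\end{equation}

For a polynomial field $Y$, let $YB$ denote multiplication on the right index. Cauchy--Schwarz and \eqref{eq:grad} give
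\[
|\Tr_{n+1}(YB)|\le|Y|,\qquad \mathcal H(YB)\le2\mathcal H(Y)+\|Y\|^2/\theta .
\]
Contractions of left indices commute with multiplication by $B$. For the divergences, the product rule leaves the extra terms $\sum_iY_i\,\partial_{i\mu}B$. Cauchy--Schwarz, jointly in $i$ and the right index of $Y$, gives
\[
|\Lambda(YB)-(\Lambda Y)B|^2\le\frac{|Y|^2}{2\theta(k-1)} .
\]
Applying Lemma~\ref{lem:ward} to $YB$, we obtain, also for lists,
\begin{equation}\label{eq:step}
\|YB\|\le\|(\Lambda Y)B\|+Ck^{-1/2}\bigl(\mathcal H(Y)+\|Y\|^2/\theta\bigr)^{1/2}.
\end{equation}

Say that a field with $n$ left indices and $\mathcal NY=dY$ has \emph{weight} $n+d$. Then $\mathcal H(Y)=(n+d)\|Y\|^2$. The operator $\Lambda$ lowers weight by exactly two, and nonzero fields have weight at least one. Decompose $U=\sum_dU_d$ into eigenfunctions of $\mathcal N$, and set
\[
Y^{(\ell)}=\sum_{d\le\sqrt k}e^{-\theta d}\Lambda^\ell U_d^\top,\qquad \ell\ge0 .
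\]
The summands have distinct weights $d+1-2\ell$. They are therefore orthogonal, and they vanish when $2\ell>d$. At weights up to $1+\sqrt k$, Lemma~\ref{lem:ward} shows that $\Lambda$ increases squared norms by a factor of at most $1+1/(\sqrt k-1)$. Over at most $\sqrt k/2$ steps the total factor is at most $e$. Hence
\[
\mathcal H(Y^{(\ell)})+\frac{\|Y^{(\ell)}\|^2}{\theta}
\le e\sum_{d\ge2\ell}\Bigl(d-2\ell+1+\frac1\theta\Bigr)e^{-2\theta d}\|U_d\|^2
\le\frac C\theta\,e^{-4\theta\ell}\|U\|^2 .
\]
Since $Y^{(\ell)}$ eventually vanishes, summing \eqref{eq:step} over $\ell$ gives $\|Y^{(0)}B\|\le C\eta\|U\|$. The omitted degrees satisfy
\[
\|(B^\top-Y^{(0)})B\|\le e^{-\theta\sqrt k}\|U\|\le\eta\|U\| .
\]
Finally, $|B^\top B|^2=|B|_4^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use level sets, as is customary for Sobolev inequalities~\cite{BCLS}. Let $f=|F|$, $U^y=(F/f)\mathbf 1\{f^2>y\}$ and $\pi_y=\PP(f^2>y)$ for $y>0$. For any matrices $U,B$,
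\[
\langle U,B\rangle\le|U|_{4/3}|B|_4\le|U|_1^{1/2}|U|^{1/2}|B|_4 .
\]
As $|U^y|\in\{0,1\}$, H\"older's inequality, Lemma~\ref{lem:four} and Young's inequality give
\[
\E\langle U^y,P_\theta U^y\rangle\le\bigl(C\eta^2\E|U^y|_1^2\bigr)^{1/4}\pi_y^{3/4}\le\frac{\pi_y}4+C\eta^2\E|U^y|_1^2 .
\]
Integrate over $y$. With primes denoting evaluation at $G_\theta$, and $F/f=0$ where $f=0$,
\[
\E\bigl[\min(f,f')^2\langle F/f,F'/f'\rangle\bigr]\le\tfrac14\|F\|^2+C\eta^2\E|F|_1^2 .
\]
Let $Q(\theta)=\E\langle F,P_\theta F\rangle$. Since $0\le ff'-\min(f,f')^2\le(f^2+f'^2)/4$, we get
\[
Q(\theta)\le\tfrac34Q(0)+C\eta^2\E|F|_1^2 .
\]
Apply this to $P_{s/2}F$, which is equivariant and satisfies $\E|P_{s/2}F|_1^2\le\E|F|_1^2$. For every $s\ge0$ and $0<\delta\le1$, it follows that
\[
Q(s+\delta)\le\tfrac34Q(s)+C\,\E|F|_1^2/(k\delta^3).
\]
With $a=0.95$, this yields $Q(a^j\theta)\le\frac34Q(a^{j+1}\theta)+Ca^{-3j}\eta^2\E|F|_1^2$. Because $3/4<a^3$ and $Q\le\|F\|^2$, iteration over $j\ge0$ proves \eqref{eq:main}.
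\end{proof}

\emph{Remark (parity and sharpness).}
If the family contained a Gaussian vector $g$, the line through $g$ would survive constant noise in every dimension. Evenness therefore cannot be dropped. The construction in Theorem~\ref{thm:law}(b) shows that \eqref{eq:main} is order-tight for all $k^{-1/3}\le\theta\le1$, already for one matrix.

\emph{Remark (superconcentration).}
Let all $p_\alpha=2$, and let $f$ be a rotation-invariant Lipschitz function. Its gradients $\nabla_\alpha f$ are equivariant. Insert \eqref{eq:main} into the identity~\cite{Chatterjee}
\[
\Var f=2\sum_\alpha\int_0^\infty e^{-2\theta}\,\E\langle\nabla_\alpha f,P_\theta\nabla_\alpha f\rangle\,d\theta ,
\]
using monotonicity of $Q$ for $\theta<k^{-1/3}$ and $\theta>1$. The result is
\[
\Var f\le Ck^{-1/3}\sum_\alpha\E|\nabla_\alpha f|_1^2 .
\]
Thus \emph{every} invariant function of a fixed number of Gaussian matrices that is $1$-Lipschitz in operator norm fluctuates on at most the Tracy--Widom scale of the largest eigenvalue.

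\subsection{Reproducibility Law}

The leading FOBI component~\cite{Cardoso} is the direction of $\hat C^{-1/2}z$, where $z$ is the top eigenvector of
\[
T^{-1}\sum_t|y_t|^2y_ty_t^\top=\iota^*\hat K+(k+2)I .
\]

\begin{theorem}[Sharp Reproducibility Law]\label{thm:law}
In model \eqref{eq:model}, for every $k\ge2$:
\begin{itemize}
\item[(a)] Every sequence of equivariant procedures satisfies
$\limsup\Rep\le C\min\{1,(1+\lambda)^3/k\}$.
\item[(b)] Some sequence of equivariant procedures satisfies
$\liminf\Rep\ge c\min\{1,(1+\lambda)^3/k\}$.
\item[(c)] For each $\gamma>0$ there is $L_\gamma$, depending only on $\gamma$, such that the leading FOBI component has $\lim\Rep\ge1-\gamma$ whenever $\lambda\ge L_\gamma k^{1/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(a).} Pass to a subsequence attaining the upper limit and apply Proposition~\ref{prop:limit}(a). Let $G$ have order four. Take any $0<\theta\le1/(4+8\lambda)$, so that $\varrho:=e^{-4\theta}\ge2\lambda/(1+2\lambda)$. Since $\Sigma\preceq2\lambda I$, we may form
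\begin{equation}\label{eq:couple}
(\Sigma/\varrho)^{1/2}\Sym G+(I+\Sigma-\Sigma/\varrho)^{1/2}W .
\end{equation}
This tensor and its counterpart built from $(G_\theta,W')$ have the joint law of $(h+W,h+W')$. As $\Sigma$ commutes with rotations, $F(G)=\E[\hat u\hat u^\top\mid G]$ is equivariant, and $|F|_1=1$. The limiting reproducibility equals $\E\langle F(G),F(G_\theta)\rangle$. Apply Theorem~\ref{thm:gauss} with $\theta=1/(4+8\lambda)$.

\emph{Preparation for (b) and (c).} By Proposition~\ref{prop:limit}(b), the traceless parts of the two FOBI matrices are asymptotically isotropic Gaussian, with correlation $\lambda/(1+\lambda)$. Their centered traces are asymptotically independent of these parts and have correlation at least as large. Adding independent noise to the traces and rescaling the two parts leaves the eigenvectors unchanged. In the limit it produces matrices $M,M'$ from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/k$ and correlation $\lambda/(1+\lambda)\ge e^{-1/\lambda}$.

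Take gradients in standard Gaussian coordinates. The Hermite expansion gives
\begin{equation}\label{eq:energy}
\tfrac12\E|F(M)-F(M')|^2\le\|\nabla F\|^2/\lambda .
\end{equation}
Let $\ell_1\ge\dots\ge\ell_k$ be the eigenvalues of $M$, let $\nu(x)$ count those at least $x$, and let $\sigma_{\rm sc}$ be the semicircle law on $[-2,2]$. We use three known facts.
\begin{enumerate}
\item $\sup_x|\E\nu(x)-k\sigma_{\rm sc}([x,\infty))|\le C$~\cite{TTK}.
\item $\Var\nu(x)\le C(1+\E\nu(x))$. This holds for the determinantal Gaussian unitary ensemble. It transfers to the GOE because every second point in the union of independent unnormalized GOE spectra of sizes $k$ and $k+1$ forms such a spectrum~\cite{FR}.
\item $k^{2/3}(\ell_1-2,\ell_2-2)$ converges in law to a pair of almost surely distinct finite variables~\cite{RRV}.
\end{enumerate}
For $k^{-2/3}\le w\le1$, put $\psi(x)=\max(w,2-x)^{-2}$ and $\Psi_q=\sum_i\psi(\ell_i)^q$. Fact 1 and integration by parts give
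\begin{equation}\label{eq:psi}
\E\Psi_1\le Ckw^{-1/2},\qquad \E\Psi_2\le Ckw^{-5/2}.
\end{equation}

\emph{(b).} Let $w=L\max(\lambda^{-2},k^{-2/3})$ for a large absolute constant $L$. If $w>1$, then $\lambda$ or $k$ is bounded, and a uniformly random direction suffices. Otherwise put $r=kw^{3/2}$. By \eqref{eq:psi}, choose $\Psi_*=Ckw^{-1/2}$ with $\PP(\Psi_1>\Psi_*)\le1/4$, and define
\[
F(M)=\psi(M)/\max(\Psi_1,\Psi_*).
\]
Output each eigenvector of $M$ with probability equal to the corresponding eigenvalue of $F$. With the remaining probability, output a uniform direction. The conditional mean of $\hat u\hat u^\top$ is continuous in $M$ and dominates $F\succeq0$. Hence $\lim\Rep\ge\E\langle F(M),F(M')\rangle$.

Since $r\ge L^{3/2}$, Facts 1 and 2 give $\nu(2-w)\ge cr$ with probability at least $3/4$. Therefore
\[
\|F\|^2\ge crw^{-4}/\Psi_*^2\ge c/r .
\]
For $i\le j$, the squared divided difference of $\psi$ at $\ell_i,\ell_j$ is at most $4\psi(\ell_i)^2\psi(\ell_j)$. The derivative formula for matrix functions gives, almost everywhere,
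\[
|\nabla\psi(M)|^2\le8\Psi_2\Psi_1/k,\qquad |\nabla\Psi_1|^2\le8\Psi_1^3/k .
\]
It follows that $|\nabla F|^2\le32\Psi_2/(k\Psi_*)$, and so $\|\nabla F\|^2\le C/(r\sqrt w)$. These constants do not depend on $L$. By \eqref{eq:energy},
\[
\E\langle F(M),F(M')\rangle\ge\frac1r\Bigl(c-\frac{C}{\lambda\sqrt w}\Bigr)\ge\frac{c}{2r}
\]
for large $L$. As $r=L^{3/2}\max(k/\lambda^3,1)$ and $\lambda\ge1$, this proves (b).

\emph{(c).} Take $w=k^{-2/3}$, and let $\Pi$ be the top eigenprojector of $M$. Since $\hat C\to I$ and $\Pi$ is continuous almost everywhere, $\lim\Rep=\E\langle\Pi,\Pi'\rangle$. For $0<\delta<1$, choose a Lipschitz cutoff $\chi\in[0,1]$ of the variables $(\ell_1-\ell_2)/w$ and $(2-\ell_1)/w$. Let it equal one when $\ell_1-\ell_2\ge2\delta w$ and $2-\ell_1\le w/\delta$, and vanish unless $\ell_1-\ell_2\ge\delta w$ and $2-\ell_1\le2w/\delta$.

On its support, $\max(w,2-\ell_j)\le C_\delta(\ell_1-\ell_j)$ for $j>1$, and therefore
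\[
|\nabla\Pi|^2=\frac2k\sum_{j>1}(\ell_1-\ell_j)^{-2}\le\frac{C_\delta\Psi_1}k,\qquad |\nabla\chi|^2\le\frac{C_\delta}{kw^2}.
\]
By \eqref{eq:psi}, $\|\nabla(\chi\Pi)\|^2\le C_\delta k^{1/3}$. Now \eqref{eq:energy} gives
\[
1-\lim\Rep=\tfrac12\E|\Pi-\Pi'|^2\le2\PP(\chi\ne1)+C_\delta k^{1/3}/\lambda .
\]
Fact 3 and simplicity of the spectrum for each $k$ imply $\sup_k\PP(\chi\ne1)\to0$ as $\delta\to0$. Choose $\delta$ first and then $L_\gamma$.
\end{proof}

\emph{Remark (width ceiling).}
In the limit considered, the threshold $\lambda\asymp k^{1/3}$ corresponds to
\[
R\asymp\bigl[(\kappa_{\rm rms}^2+kv)\,T\bigr]^{1/3}k^{-1/9}.
\]
Replacing kurtosis by negentropy or by the exact likelihood can improve this ceiling only by a constant factor. If $T=o(R^3)$, then $h=0$ in Proposition~\ref{prop:limit}, and every equivariant procedure has $\Rep\to1/k$. This includes the range $R^2\ll T\ll R^3$, which passes the screen of~\cite{Bi}.

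\emph{Remark (reproducibility does not imply separation).}
For every unit $u$, the source weights satisfy $\max_j(a_j^\top u)^2\le\max_j|a_j|^2=O_P((\log R)/R)$. The component in Theorem~\ref{thm:law}(c) is thus almost perfectly reproducible, while its correlation with every source tends to zero.

\subsection{Purification and Component Matching}

Purification~\cite{Bi} keeps $m$ preliminary components and runs ICA again in their span. It is equivariant whenever its ICA steps are. Validation studies compare either the spans of two sets of components or their best matches~\cite{CanICA}. Theorem~\ref{thm:gauss} bounds both.

\begin{corollary}[Several components]\label{cor:lists}
Suppose an equivariant procedure returns $m\le k$ unit vectors whose Gram matrix tends to $I_m$ in probability. Put $c_{ab}=\hat u_a^\top\hat u_b'$. Then, for $0<\rho\le1$,
\begin{align}
\limsup\ \frac1m\,\E\sum_{a,b}c_{ab}^2&\le C(1+\lambda)^3\,\frac mk,\label{eq:span}\\
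\limsup\ \frac1m\,\E\,\#\{(a,b):c_{ab}^2\ge\rho\}&\le C(\lambda+\log k)^3\,\frac{m^{1-\rho}}{\rho\,k}.\label{eq:match}
\end{align}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:limit}(a) and the portmanteau theorem, it suffices to treat orthonormal outputs computed from \eqref{eq:couple}. For \eqref{eq:span}, repeat the proof of Theorem~\ref{thm:law}(a) with $F=\E[\sum_a\hat u_a\hat u_a^\top\mid G]$, for which $|F|_1=m$.

For \eqref{eq:match}, take $\theta=1/(8\lambda+8\log k)$ and add an independent Gaussian matrix $\Xi$ to the family. Define
\[
\omega(u)=m^{-1/2}\exp\bigl(\sqrt{\log m}\;u^\top\Xi u\bigr),\qquad F=\E\Bigl[\sum_a\omega(\hat u_a)\hat u_a\hat u_a^\top\Bigm|G,\Xi\Bigr].
\]
Given the orthonormal outputs, the weights are independent, with mean $1$ and second moment $m$. Hence $\E|F|_1^2\le2m^2$. Averaging over $(\Xi,\Xi_\theta)$ and applying Theorem~\ref{thm:gauss} gives
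\[
\E\sum_{a,b}c_{ab}^2\,m^{e^{-2\theta}c_{ab}^2}\le\frac{Cm^2}{k\theta^3}.
\]
Since $2\theta\log m\le1/4$, each pair with $c_{ab}^2\ge\rho$ contributes at least $e^{-1/4}\rho\,m^\rho$.
\end{proof}

Two independent random subspaces have overlap $m/k$. For bounded $\lambda$, purification therefore improves on chance by at most a constant factor. For a full decomposition and fixed $\rho$, the matched fraction vanishes as $k$ grows whenever $\lambda\ll k^{\rho/3}$. We do not claim that this last exponent is sharp.

\section{Examples}

The following are direct evaluations of \eqref{eq:lambda}; no simulations are reported.

\textbf{Common kurtosis.}
If every source has kurtosis $\kappa\ne0$, then $\lambda=\tau\kappa^2$ and the threshold is $T\asymp k^{1/3}R^3/\kappa^2$. This covers Student-$t$ sources with $\mathrm{df}>8$, for which $\kappa=6/(\mathrm{df}-4)$. A higher model order makes reproduction harder even when the number of sources is unchanged.

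\textbf{Opposite signs.}
If half of the sources have kurtosis $\kappa$ and half have $-\kappa$, the mean contrast cancels. Yet $\lambda=\tau\kappa^2(k+6)/2$, and the threshold falls to $T\asymp k^{-2/3}R^3/\kappa^2$. Reproducibility depends on how the contrast varies with direction, and diversity of kurtoses increases that variation.

\section{Conclusion}

For wide random mixtures of symmetric sources, the best reproducibility of an equivariant algorithm is of order $\min\{1,(1+\lambda)^3/k\}$. The factor $R^3$ in the sample threshold is needed to see any directional structure. The further factor $k^{1/3}$ is needed to choose a line from even statistics, and FOBI attains it. The inequality behind this factor holds in every dimension and for every equivariant rule. Its application to ICA takes $R\to\infty$ before $k$ grows, with constants uniform in $k$, and assumes isotropic mixing and independent samples. Some restriction on $k$ is unavoidable, since at $k=R$ the sources themselves can be recovered from $T\asymp k$ samples~\cite{AuddyYuan}. The crossover between these regimes, the law for skewed sources, and the sharp threshold for matching an entire basis remain open.

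\end{document}
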